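# Error-Free Inference of Arrival Order from a Snapshot of a Growing Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of the history of a growing network can be read from one snapshot without a single mistake? We answer this question for trees grown by affine attachment with a known parameter, including preferential and uniform attachment trees. In the preferential attachment tree, only $\Theta(n\log n)$ pairs of nodes can be ordered with certainty. We show that the largest fraction of pairs that can be ordered, all correctly with high probability, is asymptotic to

$$\frac{6\sqrt3}{e^3(3\log 3-2)}\cdot\frac{\exp\big(-\sqrt{(6\log 3-4)\log n}\,\big)}{\sqrt{\log n}}.$$

The threshold is sharp: an $O(n\log n)$ algorithm succeeds below it, and every estimator fails above it. Tolerating $n^\kappa$ wrong pairs, for fixed $0<\kappa<1$, raises it only by the factor $1/(1-\kappa)$. Estimators that sort nodes into bins lose a factor of order $(\log n)^{1/4}$.

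## Introduction

A snapshot of a growing network carries information about the order in which its nodes arrived. Sreedharan, Magner, Grama and Szpankowski [1] proposed to report this information as a partial order. They judge it by its *density*, the fraction of pairs it compares, and its *precision*, the expected fraction of its comparisons that are right.

Their estimators lie at two extremes. One reports the *perfect pairs*, whose order is the same in every feasible history. It never errs, but in a preferential attachment tree it compares only $\Theta(n\log n)$ pairs. The others, based on peeling, compare $\Theta(n^2)$ pairs and are guaranteed only an average accuracy.

Someone who reads many comparisons from the output, or selects them after seeing it, needs all of them to hold at once. We therefore ask how dense a partial order can be if, with high probability, it contains no error at all.

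**Our contributions.** For affine attachment trees we determine this density up to a factor $1+o(1)$. It is attained by an estimator that assigns a time interval to each node and compares two nodes when their intervals are disjoint. The matching converse covers all estimators, whatever their running time. We also find the threshold for binnings, the form of output used by PEELING, and show that it is smaller by an unbounded factor.

**Prior works.** Navlakha and Kingsford [2] studied the reconstruction of network histories, and Bubeck, Devroye and Lugosi [3] gave confidence sets for the root of a growing tree. Crane and Xu [4] and Cantwell, St-Onge and Young [5] compute with and sample from the posterior distribution of the history, which we also use. Briend, Giraud, Lugosi and Sulem [6] bound a weighted average error of estimated arrival times.

The work closest to our estimator is that of Bäumler, Briend and Jorritsma [7]. They propose the product of $k$ subtree sizes along the path to the root as a centrality. For uniform attachment and $k=1,2$, they prove tail bounds on the error at a single vertex. In both cases at least one tail is polynomial, so a union bound over all vertices leaves uncertainty by a power of $n$. We use the same product with $k$ of order $\sqrt{\log n}$, chosen separately for each vertex. We know of no earlier determination, even up to $n^{o(1)}$, of the number of pairs that can be ordered simultaneously.

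## Results

Fix $q\in(0,1]$. The tree $G\sim\mathcal T(n,q)$ starts from vertex $1$, its root. Each new vertex chooses a parent $v$ with probability proportional to $q+(1-q)c(v)$, where $c(v)$ is the current number of children of $v$. Thus $q=1$ is uniform attachment and $q=1/2$ is preferential attachment. The model $\mathcal{PA}(n,1)$ of [1] differs from $\mathcal T(n,1/2)$ only by a loop at the root, and we cover it too.

An estimator knows $q$ and sees $H=\pi(G)$, where $\pi$ is a uniform random permutation. It outputs a partial order $\sigma$. The density $\delta(\sigma)$ is the number of pairs $u<_\sigma v$ divided by $\binom n2$. Such a pair is *wrong* if $u$ arrived after $v$.

All logarithms are natural. Define the positive constants

$$b=\log(1+1/q),\qquad J=(1+q)b-1,\qquad V=(1+q)b^2-2J,$$

and put

$$D_n=\frac{e^{2J-b-1}}{J\sqrt{2(1+q)}}\cdot\frac{e^{-2\sqrt{J\log n}}}{\sqrt{\log n}},\qquad 
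D_n'=\sqrt{\frac{(1+q)J^{3/2}}{\pi V}}\cdot\frac{D_n}{(\log n)^{1/4}}.$$

**The threshold.** In the following theorem, $\kappa=0$ is the error-free case.

**Theorem 1.** *Fix $q\in(0,1]$, $\kappa\in[0,1)$ and $\varepsilon\in(0,1)$. Let $G\sim\mathcal T(n,q)$, or let $G\sim\mathcal{PA}(n,1)$ and $q=1/2$. The following hold as $n\to\infty$, whether or not the root is marked in $H$.*

*(a) There is an estimator using $O(n\log n)$ arithmetic operations whose output, with high probability, has density at least $(1-\varepsilon)D_n/(1-\kappa)$ and fewer than $n^\kappa$ wrong pairs.*

*(b) For every estimator, possibly randomized, the probability that its output has density at least $(1+\varepsilon)D_n/(1-\kappa)$ and fewer than $n^\kappa$ wrong pairs tends to zero.*

For $q=1/2$, $D_n$ is the expression in the abstract. For uniform attachment,

$$D_n=\frac{4}{e^3(2\log2-1)}\cdot\frac{\exp\big(-\sqrt{(8\log2-4)\log n}\,\big)}{\sqrt{\log n}}.$$

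**The cost of binning.** A *binning* is a sequence of disjoint vertex sets, with $u<_\sigma v$ when the set containing $u$ precedes the set containing $v$. Vertices may be left out. This includes the linear binnings of [1] and anything obtained from them by merging adjacent bins or discarding vertices.

**Theorem 2.** *If estimators must output binnings, both parts of Theorem 1 hold with $D_n'$ in place of $D_n$. Two bins suffice in part (a).*

## Discussion

For trees, replacing certainty by high probability raises the number of recoverable pairs from order $n\log n$ to $n^{2-o(1)}$. Allowing a further $\sqrt n$ mistakes only doubles it. The reason is that one unexpectedly early vertex spoils many comparisons at once.

Binnings lose because an optimal order draws its pairs from about $(\log n)^{1/4}$ time scales, while a binning can exploit only one. The results are asymptotic, and their proofs use the tree structure. We make no claim about $\mathcal{PA}(n,m)$ for $m\ge2$.

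## Methods

**The interval estimator.** Write $w\preceq v$ if $w$ lies on the path from the root to $v$, endpoints included. Let $s_v$ be the size of the subtree rooted at $v$, and let $\mathcal S_v=\{s_w:w\preceq v\}$. Set

$$\ell=\log n,\qquad \tau=\sqrt{\ell/J},\qquad M=\lfloor e^{\ell^{2/3}}\rfloor,\qquad y_*=b-2J.$$

For a small fixed $\eta>0$, put $Q=\lceil ne^{(y_*+\eta)\tau}\rceil$ and $\alpha=e^{-\ell-(y_*+2\eta)\tau}$. The algorithm is as follows.

1. Compute the subtree sizes. If the root is not marked, use a centroid in its place.
2. For each $v$, list $\mathcal S_v\cap[M]$ as $k_1<\dots<k_N$. With an empty maximum read as $0$, set
$$\mathrm{lo}(v)=\max_{1\le i\le\min(N,2\tau)}\Big(\frac{\alpha\, i!}{k_1\cdots k_i}\Big)^{1/i},\qquad \mathrm{hi}(v)=\frac{(1+\eta)(1-\kappa)\ell}{\min(s_v,M)}.$$
3. Keep the $Q$ largest values of $\mathrm{lo}$, breaking ties by observed labels, and reset the others to $0$.
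4. Output the intervals $[\mathrm{lo}(v),\mathrm{hi}(v)]$. They represent the order in which $u<_\sigma v$ if and only if $\mathrm{hi}(u)<\mathrm{lo}(v)$.

For large $n$ we have $\mathrm{lo}(v)\le2\tau/s_v<\mathrm{hi}(v)$, so $\sigma$ is a partial order. Step 2 needs at most $2\tau$ ancestors of each vertex, so the total cost is $O(n\log n)$.

# Supplementary Material

Throughout, $n$ is large, and "whp" means with probability tending to one. Constants may depend on fixed parameters, but not on $n$ or on the scale $t$ introduced in Section 3.

## 1 The Model and Its Posterior

Under $\mathcal T(n,q)$, a tree labeled in order of arrival has probability

$$\frac1{h_n}\prod_v\prod_{i=0}^{c(v)-1}\big(q+(1-q)i\big),\qquad h_n=\prod_{i=1}^{n-1}(i-1+q).\tag{1}$$

**Lemma 1.1.** *An event of probability $p$ under $\mathcal T(n,1/2)$ has probability at most $\sqrt{2p}$ under $\mathcal{PA}(n,1)$.*

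*Proof.* Let $X_i$ be one plus the number of children of the root at time $i$. Comparing the product formulas shows that the likelihood ratio is $X_n/\mathbb EX_n$. Under $\mathcal T(n,1/2)$, $X_i$ increases by one with probability $X_i/(2i-1)$. Hence

$$\mathbb E[X_n(X_n+1)]=2\prod_{i<n}\Big(1+\frac2{2i-1}\Big)\le2\prod_{i<n}\Big(1+\frac1{2i-1}\Big)^2=2(\mathbb EX_n)^2.$$

Apply Cauchy–Schwarz. ∎

It therefore suffices to treat $\mathcal T(n,q)$. We assume that the root is marked. This only strengthens the converse, and Section 4.3 removes the assumption from the algorithm.

Let $E_w$ be independent exponential variables of mean one, independent of $H$, and put

$$Z_v=\sum_{w\preceq v}E_w/s_w.$$

The next lemma is a continuous-time form of the known posterior sampler [4, 5].

**Lemma 1.2.** *Given $H$, the arrival order has the same law as the order of the $Z_v$.*

*Proof.* Formula (1) depends only on the rooted shape. So the posterior is uniform on the orders in which parents precede their children.

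Say that $w$ appears at time $Z_w$. Once its parent has appeared, $w$ appears at rate $s_w$. The total rate thus equals the number of vertices yet to appear, and each admissible order has probability $\prod_ws_w/n!$. ∎

We may therefore call a pair $u<_\sigma v$ wrong when $Z_u>Z_v$.

For a set $S=\{k_1<\dots<k_N\}$ of positive integers and $r>0$, define

$$p(S,r)=\Pr\Big[\sum_{i=1}^NE_i/k_i\le r\Big],\qquad \bar p(S,r)=\min_{0\le i\le\min(N,2\tau)}\frac{r^ik_1\cdots k_i}{i!}.$$

The probability $p(S,r)$ is an integral over a simplex of volume $r^N/N!$, whose barycenter has all coordinates $r/(N+1)$. Bounding the integrand above, and using Jensen's inequality below, gives

$$\frac{r^N\prod k_i}{N!}\exp\Big(-\frac{r\sum k_i}{N+1}\Big)\le p(S,r)\le\frac{r^N\prod k_i}{N!}.\tag{2}$$

Write $p_v(r)$ and $\bar p_v(r)$ for the values at $S=\mathcal S_v\cap[M]$. Dropping summands shows that

$$\Pr[Z_v\le r\mid H]\le p_v(r)\le\bar p_v(r).\tag{3}$$

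## 2 Subtree Sizes Along a Path

Let $\mathcal S$ be the following random set of positive integers. Its minimum equals $j$ with probability

$$\nu_j=\frac q{(j-1+q)(j+q)}.$$

Given this, each $k>j$ belongs to $\mathcal S$ independently with probability $q/(k+q)$. This set describes the subtree sizes in the extended fringe limit [8]. We need an exact version for finite $n$.

**Lemma 2.1.** *For nonempty $S\subseteq[n-1]$, the expected number of vertices with $\mathcal S_v=S\cup\{n\}$ is $(n-1+q)\Pr[\mathcal S\cap[n-1]=S]$.*

*Proof.* In $\mathcal T(k,q)$, consider the probability that a given $j$-subset of $\{2,\dots,k\}$ is the vertex set of the subtree of a child of the root. By (1), it depends only on $j$. For the subset $\{2,\dots,j+1\}$, the growth rule gives $qh_j(k-1-j)!/h_k$.

Put $g_j=h_j/j!$. Multiplying by $\binom{k-1}j$, the expected number of such subtrees of size $j$ is $(q/k)g_j/g_k$. By (1) again, each of them, given its vertex set, has law $\mathcal T(j,q)$.

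Iterating, with $j=\min S$, the expectation in the lemma equals

$$\frac qn\,\frac{g_j}{g_n}\prod_{k\in S\setminus\{j\}}\frac qk.$$

Since $g_k/g_{k+1}=(k+1)/(k-1+q)$, telescoping gives

$$\frac qn\,\frac{g_j}{g_n}\prod_{j<k<n}\Big(1+\frac qk\Big)=(n-1+q)\nu_j.$$

The two displays prove the claim. ∎

**Lemma 2.2.** *Let $\mathcal A$ be a family of nonempty subsets of $[M]$. The number of vertices with $\mathcal S_v\cap[M]\in\mathcal A$ has mean $(n-1+q)\Pr[\mathcal S\cap[M]\in\mathcal A]$ and variance at most $8nM^2$.*

*Proof.* The mean follows from Lemma 2.1. For the variance, we use the standard copying construction. Vertex $i+1$ independently chooses an instruction. "Attach to $v$" has weight $q$ for each $v\le i$, and "attach to the parent of $u$" has weight $1-q$ for each $2\le u\le i$.

Changing one instruction moves some children, with their subtrees, from a vertex $a$ to a vertex $a'$. The root paths of $a$ and $a'$ do not change, and a vertex on neither path keeps its subtree.

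So $\mathcal S_v\cap[M]$ can change only if, in one of the two trees, $v$ lies in a subtree of size at most $M$ that contains $a$ or $a'$. The subtrees containing a given vertex are nested, so there are at most $4M$ such $v$. The Efron–Stein inequality bounds the variance by $n(4M)^2/2$. ∎

Since $M=n^{o(1)}$, Chebyshev's inequality shows that any $n^{o(1)}$ prescribed counts of this kind are whp all within $n^{2/3}$ of their means. As $\Pr[\min\mathcal S>j]=q/(j+q)$, we get whp

$$\#\{u:s_u>s\}=(1+o(1))\,qn/s\quad\text{uniformly for }\ell\le s\le M.\tag{4}$$

Also $\mathbb Ee^{|\mathcal S\cap[n-1]|}=n^{O(1)}$. By Lemma 2.1 and Markov's inequality, whp

$$\text{every root path has at most }\ell^2\text{ vertices.}\tag{5}$$

## 3 Counting Vertices That Are Unlikely to Be Early

Fix $A>1$ so large that $bA\ge4J$ and $JA-b/A\ge5J$. For $t\in[\tau/A,A\tau]$, put

$$L=e^{bt},\qquad r_t=\frac\tau{eL},\qquad d_t=\frac{qr_t}\ell,\qquad x=\frac{t-\tau}{\sqrt\tau}.$$

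Let $\omega=J+2J^2/V=J(1+q)b^2/V$. Substituting $\ell=J\tau^2$ in the definitions gives

$$D_n'=\frac{\tau\,e^{-y_*-2J\tau}}{e\ell\sqrt{2\pi V\tau}},\qquad D_n=D_n'\,b\sqrt\tau\int_{\mathbb R}e^{-\omega x^2}dx.\tag{6}$$

Define

$$N=|\mathcal S\cap[1,L]|,\qquad F=\sum_{k\in\mathcal S,\ k\le L}\log(L/k).$$

We first estimate the upper tail of $F$ by the tilting method of Bahadur and Ranga Rao [9].

**Lemma 3.1.** *Fix $y\in\mathbb R$ and $\eta>0$. Uniformly for $t\in[\tau/A,A\tau]$,*

$$2d_t\Pr[F\ge\ell+y\tau]\le CD_n'e^{-J(t-\tau)^2/t}.$$

*Uniformly for bounded $x$,*

$$2d_t\Pr[F\ge\ell+y\tau]\sim D_n'e^{y_*-y-\omega x^2}.$$

*The second statement remains true if the event is intersected with $\{|N-\tau|\le\eta\tau\}$.*

*Proof.* Put $z_k=(b-t^{-1}\log k)_+$ and $Y=F/t=\sum_{k\in\mathcal S}z_k$.

*The normalizing constant.* Conditioning on $\min\mathcal S$ gives

$$\mathbb Ee^Y=\prod_{k\le L}\frac{k+qe^{z_k}}{k+q}\cdot\sum_{j\ge1}\nu_je^{z_j}\prod_{k\le j}\frac{k+q}{k+qe^{z_k}}.\tag{7}$$

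For fixed $k$ we have $qe^{z_k}\to1+q$. The $j$th term of the sum is at most $e^b\nu_j$. By dominated convergence, the sum tends to

$$\sum_{j\ge1}\frac{(1+q)^2}{(j-1+q)(j+q)(j+1+q)}=\frac{1+q}{2q}.$$

For fixed $i$, the product of the first $i$ factors in front tends to $(i+1+q)/(1+q)$. By comparison with an integral, the logarithm of the remaining product is

$$t\int_0^{b-(\log i)/t}q(e^z-1)\,dz+O(1/i)=(1-qb)t-\log i+O(1/i)+o(1).$$

Let $i\to\infty$ after $t\to\infty$. Since $1-qb=b-J$, we obtain

$$\mathbb Ee^Y\sim e^{(b-J)t}/(2q).\tag{8}$$

*The tilted law.* Let $\widetilde\Pr$ have density $e^Y/\mathbb Ee^Y$. By (7), $\widetilde\Pr[\min\mathcal S=j]\le C\nu_j$. Given the minimum $j$, each $k>j$ is included independently with probability $\rho_k=qe^{z_k}/(k+qe^{z_k})$. For Lipschitz $f$,

$$\sum_{k\le L}\rho_kf(z_k)=t\int_0^bqe^zf(z)\,dz+O(1).\tag{9}$$

For $f(z)=1,z,z^2$ the integral equals $1,J,V$, respectively. Also $\sum\rho_k^2=O(1)$.

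Given $j$, the variable $N$ has mean $t+O(\log(j+1))$ and variance $O(t)$. Averaging over $j$ gives

$$\widetilde{\mathbb E}(N-t)^2=O(t).\tag{10}$$

For fixed $j$, the variable $Y$ is a sum of independent bounded terms, with mean $Jt+O(1)$ and variance $Vt+O(1)$. It therefore satisfies the central limit theorem. For $\xi$ in any bounded set, (9) bounds the modulus of its characteristic function by

$$\exp\Big(-\sum_{k>j}\rho_k(1-\rho_k)(1-\cos\xi z_k)\Big)\le Ce^{-ct\xi^2}.$$

Suppose that $(a-Jt)/\sqrt t\to w$. Fourier inversion and dominated convergence give, for continuous integrable $f$ with compactly supported Fourier transform,

$$\sqrt{2\pi Vt}\;\widetilde{\mathbb E}[f(Y-a)\mid \min\mathcal S=j]\to e^{-w^2/(2V)}\int f.$$

As in the proof of the nonlattice local limit theorem [10], this implies vague convergence, and hence the same limit for indicators of bounded intervals.

Uniformly for $j\le\sqrt L$, the conditional variance of $Y$ is at least $ct$. By the Berry–Esseen theorem, every unit interval then has conditional probability at most $C/\sqrt t$. The event $j>\sqrt L$ has probability $O(L^{-1/2})$. We may thus sum over $j$ and over unit intervals. For

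$$R(a)=\widetilde{\mathbb E}\big[e^{a-Y};\,Y\ge a\big],$$

this shows that $R(a)\le C/\sqrt t$ for every $a$. It also shows that $R(a)\sim e^{-w^2/(2V)}/\sqrt{2\pi Vt}$ when $(a-Jt)/\sqrt t\to w$.

*Conclusion.* Take $a=(\ell+y\tau)/t$. Since $\Pr[Y\ge a]=e^{-a}R(a)\,\mathbb Ee^Y$, equations (6) and (8) give

$$2d_t\Pr[F\ge\ell+y\tau]\sim D_n'\,e^{y_*-y\tau/t-J(t-\tau)^2/t}\sqrt{2\pi V\tau}\,R(a).$$

The first claim follows. For bounded $x$ we have $(a-Jt)/\sqrt t=-2Jx+o(1)$, which gives the second. Uniformity follows by passing to subsequences along which $x$ converges.

Finally, by (10), the event $|N-\tau|>\eta\tau$ contributes $O(1/\tau)$ to $R(a)$, which is negligible. ∎

We now pass from $F$ to posterior probabilities. Let

$$\psi(t,y)=\Pr\big[p(\mathcal S\cap[M],r_t)\le e^{-\ell-y\tau}\big].$$

Define $\bar\psi(t,y)$ in the same way using $\bar p$, so that $\bar\psi\le\psi$.

**Proposition 3.2.** *Fix $y$. Uniformly for $t\in[\tau/A,A\tau]$,*

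$$\psi(t,y)\le C(D_n'/d_t)\,e^{-J(t-\tau)^2/t}+e^{-4J\tau}.\tag{11}$$

*Uniformly for bounded $x$,*

$$2d_t\psi(t,y)\sim2d_t\bar\psi(t,y)\sim D_n'e^{y_*-y-\omega x^2}.\tag{12}$$

*Proof.* Let $W=\sum_{k\in\mathcal S}\min(k/L,L/k)$. Since $\sum_kk^{-1}\min(k/L,L/k)=O(1)$, we have $\mathbb Ee^{hW}=O(1)$ for every fixed $h$. Also $\mathbb Ee^N=e^{O(\tau)}$.

Fix $\eta\in(0,1/6]$. Outside an event of probability at most $e^{-4J\tau}$,

$$W\le\eta^2\tau\quad\text{and}\quad N\le C_0\tau,$$

where $C_0$ does not depend on $\eta$. Suppose these bounds hold.

The terms $E_k/k$ with $k>L$ have total mean at most $W/L\le\eta r_t/2$. Their sum is therefore at most $\eta r_t$ with probability at least $1/2$.

Apply (2) to the other terms with $r=(1-\eta)r_t$. Their rates have product $L^Ne^{-F}$ and sum at most $L\min(N,W)$. Writing $p=p(\mathcal S\cap[M],r_t)$, we get

$$\log p\ge-F+\log\frac{(\tau/e)^N}{N!}+N\log(1-\eta)-\frac{\tau\min(N,W)}{e(N+1)}-\log2.$$

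Hence $\log p\ge-F-C_1\tau$. If also $|N-\tau|\le\eta\tau$, Stirling's formula improves this to $\log p\ge-F-C_1\eta\tau$. Here $C_1$ does not depend on $\eta$.

In the other direction, whenever $|N-\tau|\le\eta\tau$, the choice $i=N$ in the definition of $\bar p$ gives $\log\bar p\le-F+C_1\eta\tau$.

The first lower bound on $\log p$ and Lemma 3.1 prove (11). Together, the three bounds give

$$\bar\psi(t,y)\ge\Pr[F\ge\ell+(y+C_1\eta)\tau,\ |N-\tau|\le\eta\tau]$$

and

$$\begin{aligned}\psi(t,y)\le{}&\Pr[F\ge\ell+(y-C_1\eta)\tau]\\&+\Pr[F\ge\ell+(y-C_1)\tau,\ |N-\tau|>\eta\tau]+e^{-4J\tau}.\end{aligned}$$

For bounded $x$, Lemma 3.1 shows that the last two terms are negligible and evaluates the others. Letting $\eta\to0$ proves (12). ∎

From now on, $t$ ranges over a grid of $\lceil\ell\rceil+1$ equally spaced points in $[\tau/A,A\tau]$, endpoints included. Its mesh $\Delta$ tends to zero. Hence both $d_t-d_{t+\Delta}$ and $d_{t-\Delta}-d_t$ are asymptotic to $b\Delta d_t$.

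## 4 The Interval Estimator and Its Properties

We prove part (a) of both theorems.

### 4.1 Wrong pairs

Choose $\gamma\in(0,1)$ with $\gamma(1+\eta)>1$. Given $H$,

$$\mathbb E[e^{\gamma s_uZ_u}\mid H]=\prod_{k\in\mathcal S_u}(1-\gamma s_u/k)^{-1}.$$

The factors $k=s_u$ and $k=n$ are each at most $1/(1-\gamma)$. Under the law in Lemma 2.1, given the minimum $j$, the product of the other factors has mean at most

$$\exp\Big(\sum_{k>j}\frac j{(1-\gamma)k^2}\Big)\le e^{1/(1-\gamma)}.$$

Thus $\mathbb E\sum_ue^{\gamma s_uZ_u}=O(n)$. By Markov's inequality, there is $c>0$ such that whp:

- $Z_u\le\mathrm{hi}(u)/(1-\kappa)$ for every $u$;
- at most $n^{\kappa-c}$ vertices have $Z_u>\mathrm{hi}(u)$.

If $\mathrm{lo}(v)>0$, then $\bar p_v(\mathrm{lo}(v))\le\alpha$ and $\bar p_v(\mathrm{lo}(v)/(1-\kappa))\le(1-\kappa)^{-2\tau}\alpha$. At most $Q$ vertices have $\mathrm{lo}(v)>0$, and $Q\alpha\to0$. By (3), whp:

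- $Z_v\ge\mathrm{lo}(v)$ for every $v$;
- at most $n^{o(1)}$ vertices have $Z_v<\mathrm{lo}(v)/(1-\kappa)$.

On these four events, a wrong pair $u<_\sigma v$ satisfies

$$\mathrm{hi}(u)<\mathrm{lo}(v)\le Z_v<Z_u<\mathrm{lo}(v)/(1-\kappa).$$

So there are at most $n^{\kappa-c+o(1)}<n^\kappa$ wrong pairs.

### 4.2 Density

Put $y=y_*+2\eta$. Before Step 3, $\mathrm{lo}(v)\ge r_t$ holds exactly when $\bar p_v(r_t)\le\alpha$.

Fix $X>0$. By Lemma 2.2 and (12), whp for all grid points with $|x|\le X$, the number of such $v$ is

$$(1+o(1))\,n\bar\psi(t,y)=ne^{y_*\tau+o(\tau)}<Q.$$

All these values therefore survive Step 3. By (4),

$$\#\{u:\mathrm{hi}(u)<r_t\}=\frac{(1+o(1))\,nd_t}{(1+\eta)(1-\kappa)}.$$

Summing the number of predecessors of each vertex by layers gives

$$\delta(\sigma)\ge\frac{1-o(1)}{(1+\eta)(1-\kappa)}\sum_{t:\,|x|\le X}2(d_t-d_{t+\Delta})\bar\psi(t,y).$$

By (12) and (6), the sum is at least $(1-\eta)e^{-2\eta}D_n$ when $X$ and then $n$ are large. A small $\eta$ proves Theorem 1(a) for a marked root.

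For Theorem 2(a), take the two bins $\{u:\mathrm{hi}(u)<r_\tau\}$ and $\{v:\mathrm{lo}(v)\ge r_\tau\}$. Their comparisons all belong to $\sigma$. The same counts at $t=\tau$ give density

$$\frac{(1+o(1))\,e^{-2\eta}D_n'}{(1+\eta)(1-\kappa)}.$$

### 4.3 An unmarked root

By Lemma 2.1, the expected number of nonroot vertices with $s_v\ge n-M$ is $O(M/n)$. Suppose there are none.

Rerooting at a centroid changes subtree sizes only on the path from the root to that centroid. The old sizes on this path are at least $n/2$. Each new size is $n$, or $n-s_v$ for a nonroot vertex $v$. All of these exceed $M$, so the output is unchanged. ∎

## 5 Infeasibility Above the Threshold

### 5.1 Some vertex arrives early

Vertices share ancestors, so the events that they arrive early are dependent. The next lemma shows that this dependence costs only a power of $\log n$.

**Lemma 5.1.** *Suppose that $H$ satisfies (5) and $r\ge\ell^4/M$. For every vertex set $B$,*

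$$\Pr\big[Z_v>(1+2/\ell)r\text{ for all }v\in B\mid H\big]\le\frac1n+\exp\Big(-\frac{\sum_{v\in B}p_v(r)}{1+\ell^4}\Big).$$

*Proof.* Put $s=\ell^4/r\le M$. Let $Z_v'$ be the part of $Z_v$ contributed by the $w\preceq v$ with $s_w\le s$. Then $\Pr[Z_v'\le r\mid H]\ge p_v(r)$.

With probability at least $1-1/n$, all $E_w$ are at most $2\ell$. In that case $Z_v-Z_v'\le2\ell^3/s=2r/\ell$ for every $v$. It remains to bound the probability that $Z_v'>r$ throughout $B$. This probability is zero if some $v\in B$ has $s_v>s$.

Otherwise, partition $B$ among the maximal subtrees of size at most $s$. The variables $Z'$ in different such subtrees are independent. In one subtree, let $K$ count the vertices of $B$ with $Z_v'\le r$.

As in Lemma 1.2, the vertices of this subtree appear at total rate at most $s$. After the first vertex of $B$ appears, the expected number of further appearances by time $r$ is at most $sr=\ell^4$. The strong Markov property gives

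$$\mathbb EK\le(1+\ell^4)\Pr[K\ge1].$$

Thus $\Pr[K=0]\le\exp(-\mathbb EK/(1+\ell^4))$. Multiply over the subtrees. ∎

### 5.2 Arbitrary partial orders

*Proof of Theorem 1(b).* Fix $\eta\in(0,1/2)$. Call $H$ *regular* if it satisfies (4), (5) and

$$\#\{v:p_v(r_t)\le e^{-\ell-y\tau}\}\le n\psi(t,y)+n^{2/3}$$

for all grid points $t$ and both $y\in\{y_*-\eta,\,-4J\}$. By Section 2, $H$ is regular whp.

Fix a regular $H$. Let $\sigma$ be any partial order that has fewer than $n^\kappa$ wrong pairs with conditional probability at least $1/\ell$. It suffices to bound $\delta(\sigma)$ uniformly over such $H$ and $\sigma$.

Put

$$\lambda=\frac{1+2\eta}{1-\kappa},\qquad U_v=\{u:u<_\sigma v\},\qquad B_t=\{v:|U_v|\ge\lambda nd_t\},\qquad\beta_t=\frac{|B_t|}n.$$

Fix $t$, and let $s=(1-\kappa)\ell/((1+\eta)r_t)$, which lies in $[\ell,M]$. By (4), only $(1+\eta+o(1))nd_t/(1-\kappa)$ vertices have $s_u>s$. So for each $v\in B_t$, at least $n^{1-o(1)}$ members of $U_v$ have $s_u\le s$.

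For these vertices, $Z_u\ge E_u/s$. The events $E_u/s>(1+2/\ell)r_t$ are independent, and each has probability at least $e^{-2}n^{-(1-\kappa)/(1+\eta)}$. The expected number that occur is therefore at least $n^{\kappa+c}$ for some $c>0$.

By a Chernoff bound and a union bound, with probability at least $1-1/n$ every $v\in B_t$ has at least $n^\kappa$ predecessors with $Z_u>(1+2/\ell)r_t$. Having fewer than $n^\kappa$ wrong pairs then forces $Z_v>(1+2/\ell)r_t$ throughout $B_t$. Lemma 5.1 yields

$$\frac1\ell\le\frac2n+\exp\Big(-\frac{\sum_{v\in B_t}p_v(r_t)}{1+\ell^4}\Big).$$

Hence $\sum_{v\in B_t}p_v(r_t)\le\ell^5$. Split $B_t$ according to whether $p_v(r_t)\le e^{-\ell-y\tau}$. For both values of $y$,

$$\beta_t\le\psi(t,y)+n^{-1/3}+\ell^5e^{y\tau}.$$

First take $y=-4J$. By (11) and the choice of $A$,

$$2d_t\beta_t\le CD_n'e^{-Jx^2/A}+e^{-3J\tau},\qquad \beta_{\tau/A}\le e^{-3J\tau},\qquad d_{A\tau}\le e^{-3J\tau}.\tag{13}$$

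Next take $y=y_*-\eta$ and bounded $x$. Then $d_t\ell^5e^{y\tau}=e^{-(2J+\eta)\tau+o(\tau)}=o(D_n')$, so (12) gives

$$2d_t\beta_t\le(e^\eta+o(1))D_n'e^{-\omega x^2}.\tag{14}$$

Finally, sum $|U_v|$ by layers:

$$\frac1{n^2}\sum_v|U_v|\le\lambda d_{A\tau}+\beta_{\tau/A}+\lambda\sum_{t>\tau/A}(d_{t-\Delta}-d_t)\beta_t.$$

Use (14) for $|x|\le X$ and (13) elsewhere, and then let $X\to\infty$. By (6),

$$\delta(\sigma)\le(\lambda e^\eta+o(1))D_n.$$

For small $\eta$, this is less than $(1+\varepsilon)D_n/(1-\kappa)$. The probability in Theorem 1(b) is thus at most $1/\ell+\Pr[H\text{ is not regular}]$, which tends to zero. ∎

### 5.3 Binnings

*Proof of Theorem 2(b).* Keep the setting of Section 5.2, and suppose that $\sigma$ is a binning. Cut its sequence of bins at any point. Let $nf$ vertices lie before the cut and $ng$ after it. We claim that

$$2fg\le(\lambda e^\eta+o(1))D_n',\qquad\text{and}\qquad fg=o(D_n')\ \text{ if }f\ge\eta g.\tag{15}$$

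Every vertex after the cut has at least $nf$ predecessors. If $f<\lambda d_{A\tau}$ or $f\ge\lambda d_{\tau/A}$, then (13) gives $fg=O(e^{-3J\tau})=o(D_n')$.

Otherwise, choose $t$ with $\lambda d_t\le f<\lambda d_{t-\Delta}$. Then $g\le\beta_t$, and (13) and (14) give the first claim.

For the second claim, (13) suffices when $|t-\tau|\ge\tau^{2/3}$. In the remaining case,

$$fg\le f^2/\eta=e^{-2b\tau+o(\tau)}=o(D_n'),$$

because $b-J=1-qb>0$. This proves (15).

Now choose a median bin. Let $nf$ vertices lie before it, $n\mu$ in it and $ng$ after it, with $f\le\mu+g$ and $g\le f+\mu$. Every comparable pair has an endpoint outside this bin. So there are at most $n^2(f+g)(f+\mu+g)$ comparable pairs.

Applying (15) to the cut after the bin gives

$$g(f+\mu+g)\le2g(f+\mu)=o(D_n').$$

For the cut before the bin there are two cases. If $f\ge\eta(\mu+g)$, then $f(f+\mu+g)\le2f(\mu+g)=o(D_n')$. Otherwise $f(f+\mu+g)\le(1+\eta)f(\mu+g)$, and the first part of (15) applies. Therefore

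$$\delta(\sigma)\le\big((1+\eta)\lambda e^\eta+o(1)\big)D_n'.$$

Taking $\eta$ small and concluding as in Section 5.2 completes the proof. ∎
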